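# The Revenue Cost of Deterministic Auctions for Flexible Consumers

Claude

*Autonomous unpublished manuscript*

**Abstract**—A flexible consumer wants one unit from a privately known set of goods and has a single private valuation for the goods in that set. We ask how much revenue a seller loses by using a deterministic dominant-strategy auction instead of the best randomized Bayesian incentive compatible one. Consumers are independent and valuations are bounded; otherwise distributions, supplies and misreports are unrestricted. For every family of possible flexibility sets, we determine the worst-case ratio of the two revenues within a factor of 20, in terms of a covering number of the family. The upper bound is obtained with sequential posted prices. The ratio is at most 12 for nested sets and at most 40 for laminar sets. It is $\Theta(M)$ for the time windows in $M$ slots and $\Theta(2^M/M)$ for all subsets of $M$ goods. A second parameter, the breadth of the family, decides whether posted lotteries over few goods can repair the loss. For time windows, lotteries over two slots come within a factor of 36 of the optimal revenue.

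**Index Terms**—Revenue maximization, flexible demand, posted prices, lotteries, Bayesian incentive compatibility.

## I. Introduction

Many buyers can be served in more than one way. A vehicle can be charged in any hour during which it is parked, and a radio can use any sufficiently wide band. A seller that knew which goods each buyer accepts could use its supply better and charge more to buyers with few alternatives. Buyers, however, know this privately, as they do their valuations.

Navabi and Nayyar [1] formulated the resulting auction problem. They solved it when the flexibility sets are nested, consumers cannot overstate their flexibility, and the distributions satisfy regularity conditions, chiefly a hazard rate that is monotone in both valuation and flexibility. Their optimal auction is deterministic and is described by thresholds. Without such conditions, optimal auctions can require lotteries and become very complex, even for nested sets [2], [3], [4]. For which patterns of flexibility does a deterministic auction remain close to optimal?

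We answer this question for every family $\mathfrak B$ of flexibility sets. We keep unit demand, independence across consumers and bounded valuations, and drop the other restrictions above. Let $\Gamma(\mathfrak B)$ be the worst-case ratio of the optimal Bayesian incentive compatible revenue to the best deterministic dominant-strategy revenue. The worst case is over distributions, supplies and numbers of consumers. We define a *screening number* $\gamma(\mathfrak B)$, which involves no valuations, prices or supplies, and prove that

$$\gamma(\mathfrak B)\le \Gamma(\mathfrak B)\le 20\,\gamma(\mathfrak B).$$

We then ask how much randomness is needed when prices fail. If $\mathfrak B$ has *breadth* $h$, posted lotteries over at most $h$ goods lose a factor of at most $6h(h+1)$. Posted lotteries over at most $s$ goods lose a factor of at least $(h+1)/(s+1)$ in the worst case.

### A. Examples of Flexibility Structures

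Deadlines and minimum bandwidths give nested sets. A customer who accepts any server in a given rack, building or region gives a *laminar* family, in which any two sets are nested or disjoint. In both cases posted prices are within a constant factor of optimal, however many levels of flexibility there are.

A vehicle with a private arrival time as well as a private deadline has a *time window*. This small change raises the worst-case loss of deterministic dominant-strategy auctions to $\Theta(M)$, where $M$ is the number of slots. The loss returns to a constant if the seller may toss a coin between two slots.

### B. Comparison with Prior Literature

*1. Exact solutions:* Myerson [5] solved the single-good problem. With one consumer and nested sets, our model is the FedEx problem of Fiat et al. [2], whose optimal menus can be exponentially long [3]. Devanur et al. [6] treat one consumer with partially ordered goods. Weinberg and Zhou [4] show that further complexity appears with two consumers. These works describe optimal mechanisms, whereas we bound the loss from simple ones.

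*2. Lotteries versus prices:* The closest earlier result is due to Briest et al. [7, Theorem 3.4]. For one consumer of the kind studied here, with arbitrary subsets of $M$ goods, they bound the ratio between $\tilde\Omega(2^M)$ and $O(2^M)$. We treat every family, many consumers and limited supply, and obtain the exact order in their case. Our lower bounds use their geometrically increasing valuations. The margins in Section III are the gaps of Hart and Nisan [8], specialized to flexible consumers. Psomas et al. [9] proved a converse to the Hart–Nisan construction for one additive buyer, with bundling as the simple mechanism. Theorem 1 includes a converse in the same spirit for item prices and limited supply.

*3. Approximation by posted prices:* Constant factors are known for unit-demand buyers whose values are independent across goods, or independent up to a common additive term [10], [11]. A flexible consumer's values generally have neither form. For correlated values, Chawla et al. obtain a factor of 5.4 for one buyer with ordered goods [12], and $O(\log M)$ for many unit-demand buyers [13]. Both results compare against *buy-many* mechanisms, in which a buyer may purchase repeatedly. Our benchmark is the unrestricted optimum.

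**Remark 1.** Our reduction from many consumers to one uses known ideas: the ex ante relaxation [14], its Lagrangian treatment through production costs [13], and the fixed-point argument of Correa et al. [15]. Our thresholds extend the familiar representation of a one-good mechanism as a random price (see [7, Theorem 3.2]). The main new step, in Lemmas 4–6, turns an arbitrary incentive compatible mechanism into a covering problem on $\mathfrak B$.

### C. Organization

Section II formulates the problem, and Section III introduces the parameters of a family. Section IV constructs the mechanisms. Section V states the theorems, and Section VI concludes. Longer proofs are in the appendices.

### D. Notations

The set of goods is $\mathcal M=\{1,\dots,M\}$. For $x\in\mathbb R^M$ we write $x(S)=\sum_{j\in S}x_j$. A *lottery* is a vector $x\ge0$ with $x(\mathcal M)\le1$; with the remaining probability it delivers nothing. The *trace* of $S$ on $G$ is $S\cap G$. We write $a^+=\max(a,0)$, and a maximum over an empty index set is $0$.

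## II. Problem Formulation

Fix a nonempty family $\mathfrak B$ of nonempty subsets of $\mathcal M$. A *market* has $m_j\in\{0,1,2,\dots\}$ units of each good $j$ and $N$ consumers. Consumer $i$ has a private type $\tau_i=(\theta_i,\phi_i)\in[0,\theta^{max}]\times\mathfrak B$. It values a good in $\phi_i$ at $\theta_i$ and any other good at zero. Its utility is value minus payment.

Types are independent across consumers and their distributions are known. The joint distribution of $\theta_i$ and $\phi_i$ is arbitrary, and $\theta^{max}$ may depend on the market. Let $\mathcal M^+=\{j:m_j\ge1\}$.

### A. The Mechanism

A mechanism maps reported types, possibly at random, to an allocation and payments. Each consumer receives at most one unit, and at most $m_j$ units of good $j$ are allocated. Any type may be reported.

Suppose consumer $i$ reports $\tau$ and the others are truthful. Let $Q_i^\tau$ be the lottery it receives and $T_i^\tau$ its expected payment. Feasibility gives

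$$\sum_i\mathbb E[Q_i^{\tau_i}]\le m. \tag{1}$$

### B. Incentive Compatibility and Individual Rationality

A mechanism is Bayesian incentive compatible (BIC) and individually rational (IR) if, for all $i$, $\tau=(\theta,S)$ and $\tau'$,

$$\theta Q_i^\tau(S)-T_i^\tau\ \ge\ \max\big\{0,\ \theta Q_i^{\tau'}(S)-T_i^{\tau'}\big\}. \tag{2}$$

Let $\mathrm{OPT}$ be the supremum of expected revenue over such mechanisms. Let $\mathrm{DET}$ be the supremum over deterministic mechanisms in which truthful reporting is optimal, and gives non-negative utility, for every profile of the other reports.

Define $\Gamma(\mathfrak B)$ as the least number such that $\mathrm{OPT}\le\Gamma(\mathfrak B)\,\mathrm{DET}$ in every market.

### C. Posted Menus

A *menu* is a finite list of options, each a lottery on $\mathcal M^+$ with a non-negative price. Options are listed by non-increasing price, followed by the choice to buy nothing. A consumer takes the first utility-maximizing choice. A *price list* is a menu in which every option delivers one specified good for sure.

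A *sequential posted mechanism* fixes one menu per consumer in advance and visits the consumers in the order $1,\dots,N$. An option is withdrawn once a good in its support is sold out. Truthful behavior is then dominant and individually rational, in expectation over the lottery bought. With price lists the mechanism is deterministic.

Define $\Gamma_s(\mathfrak B)$ like $\Gamma(\mathfrak B)$, with $\mathrm{DET}$ replaced by the supremum of revenue over sequential posted mechanisms whose lotteries each involve at most $s$ goods.

### D. Example

A *window* is a nonempty set of consecutive goods. List all $L=M(M+1)/2$ windows as $S_1,\dots,S_L$ by non-increasing length. There is one unit of each good and one consumer. Its type is $(3^l,S_l)$ with probability $3^{-l}$, and otherwise its valuation is zero. Thus more flexible types have lower valuations, as in [1].

For each $l$, offer a fair coin toss between the first and last slots of $S_l$ at price $3^l/2$. An earlier option serves type $l$ with probability at most $1/2$, and a later option costs more than its valuation. Each type therefore buys its own option, and the revenue is $M(M+1)/4$.

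A good priced at $p$ sells with probability at most $3/(2p)$. Hence no price list earns more than $3M/2$.

## III. Characterization of Flexibility Families

### A. The Screening Number

A *sequence* is a finite list $(S_l,A_l)_{l=1}^L$ with $S_l\in\mathfrak B$ and $\emptyset\ne A_l\subseteq S_l$. Repetitions are allowed. Put $G_l=A_1\cup\dots\cup A_l$.

A set $I$ of indices is *separable* if each $l\in I$ has a good $j_l$ with

$$j_l\in S_l\cap G_l,\qquad j_l\notin S_k\quad\text{for all }k\in I,\ k>l. \tag{3}$$

One should think of later entries as types with much higher valuations. Condition (3) says that each type in $I$ can be sold a good that tempts no higher type in $I$. The restriction to $G_l$ will reflect limited supply. Deleting entries or shrinking the sets $A_l$ creates no new separable sets.

For $d\in\mathbb R_+^L$, let $\mathrm{cov}(d)$ be the minimum of $\sum_I\lambda_I$ over weights $\lambda_I\ge0$ on separable sets such that $\sum_{I\ni l}\lambda_I\ge d_l$ for all $l$. Singletons are separable, so this is finite. By linear programming duality,

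$$\mathrm{cov}(d)=\max\Big\{\sum_l\omega_ld_l:\ \omega\ge0,\ \sum_{l\in I}\omega_l\le1\text{ for every separable }I\Big\}. \tag{4}$$

A *screening sequence* is a list $(S_l,x_l)_{l=1}^L$ in which $x_l$ is a nonzero lottery supported in $S_l\in\mathfrak B$. We regard it as a sequence with $A_l=\operatorname{supp}x_l$. Its *margins* are

$$\delta_l=\Big(x_l(S_l)-\max_{k<l}x_k(S_l)\Big)^+ .$$

The **screening number** $\gamma(\mathfrak B)$ is the supremum of $\mathrm{cov}(\delta)$ over all screening sequences. A single entry shows that $\gamma\ge1$.

### B. Combinatorial Bounds

A sequence is *strict* if $A_k\not\subseteq S_l$ whenever $k<l$. Its sets $S_l$ are then distinct. Let $\chi(\mathfrak B)$ be the maximum of $\mathrm{cov}(1,\dots,1)$ over strict sequences.

The **breadth** $h(\mathfrak B)$ is the largest size of a set $D$, with $|D|\ge2$, such that $D$ and all the sets $D\setminus\{j\}$, $j\in D$, are traces on $D$ of members of $\mathfrak B$. If there is no such set, $h=1$.

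Nested families have $h=1$. Families of windows have $h\le2$, since a window cannot omit a good lying between two that it contains.

**Lemma 1.** *In a strict sequence, each $A_l$ has a nonempty subset $W_l$, with $|W_l|\le h$, that is contained in no later set $S_k$.*

*Proof:* Take a minimal nonempty $W_l\subseteq A_l$ contained in no later set. If $|W_l|\ge2$, minimality makes each $W_l\setminus\{j\}$ the trace on $W_l$ of a later set. The trace of $S_l$ is $W_l$ itself. ∎

**Lemma 2.** *Suppose $n$ members of $\mathfrak B$ have distinct nonempty traces on $G\subseteq\mathcal M$. Suppose no more than $t$ of them can be listed so that each contains a good of $G$ lying in none of the later ones. Then $\gamma\ge n/t$. One may always take $t=|G|$.*

*Proof:* See Appendix A. ∎

**Lemma 3.** *Every family satisfies*

$$\max\Big\{\frac{\chi}{h},\ \frac{h+1}{2}\Big\}\le\gamma\le\chi\le|\mathfrak B| .$$

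*In particular, $\sqrt{\chi/2}\le\gamma\le\chi$.*

*Proof:* See Appendix A. ∎

## IV. A Candidate Approximately Optimal Mechanism

Fix a BIC and IR mechanism. We first consider one consumer and omit its index. Supply constraints are replaced for now by costs $c\in\mathbb R_+^M$. The *profit* from selling lottery $x$ at price $p$ is $p-c\cdot x$.

### A. Thresholds

Fix $\kappa>0$ and an integer $R\ge1$. Let $Z=\{0,1/R,\dots,(R-1)/R\}$, and let

$$C(y)=\{j\in\mathcal M^+:c_j\le\kappa y\}$$

be the goods that are cheap relative to a price $y\ge0$. For $S\in\mathfrak B$, $y>0$ and $z\in Z$, define

$$U(y,S)=\sup_\tau\Big[Q^\tau(S\cap C(y))-\frac{(T^\tau)^+}{2y}\Big],\qquad p(z,S)=\inf\{y>0:U(y,S)>z\}.$$

The function $U$ is non-decreasing in $y$. The threshold $p(z,S)$ may be infinite.

**Lemma 4.** *For every type $\tau=(\theta,S)$,*

$$\frac1R\sum_{z\in Z:\ p(z,S)\le\theta}p(z,S)\ \ge\ \frac{T^\tau}{4}-\frac{c\cdot Q^\tau}{2\kappa}-\frac{\theta}{2R}. \tag{5}$$

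*Proof:* See Appendix B. ∎

The seller cannot simply charge these thresholds, because a consumer could claim a set with a lower one. We therefore record which goods can keep the sets apart.

Say that $S$ *generates* the triple $(p,z,A)$ if $p=p(z,S)<\infty$ and $A=S\cap C(p)$. List the distinct triples generated by members of $\mathfrak B$ as $(p_l,z_l,A_l)$. Sort them by increasing $p$, then increasing $z$, then decreasing $|A|$. Let $S_l$ be any generator of entry $l$.

For $k\le l$ we have $A_k\subseteq C(p_l)$. Hence

$$A_k\cap S=A_k\cap S_l\quad\text{whenever }k\le l\text{ and }S\text{ generates entry }l. \tag{6}$$

**Lemma 5.** *Each $A_k$ is nonempty and carries a probability vector $v_k$ such that, for all $l>k$ with $z_l\le z_k$,*

$$A_k\not\subseteq S_l\qquad\text{and}\qquad v_k(S_l)\le1-(z_k-z_l).$$

*Proof:* See Appendix B. ∎

### B. Menus for One Consumer

Lemma 5 can be used in two ways. The whole list can be made into a screening sequence, which yields prices. The entries with a common value of $z$ form a strict sequence, which yields small lotteries.

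**Lemma 6.** *For every $c\ge0$, the supremum of expected profit is at least*

*(a) $\mathbb E[T^\tau]/(10\gamma)-c\cdot\mathbb E[Q^\tau]$ over price lists;*

*(b) $\mathbb E[T^\tau]/(6h)-c\cdot\mathbb E[Q^\tau]$ over menus whose lotteries are uniform distributions on at most $h$ goods.*

*Proof:* See Appendix C. ∎

### C. Supply Constraints

**Lemma 7.** *Consider a class of menus that is closed under deleting options and whose lotteries each involve at most $s$ goods. Let $\Pi_i(c)$ be the supremum of expected profit from consumer $i$ over this class. Suppose that*

$$\sum_i\Pi_i(c)+c\cdot m\ge V\quad\text{for all }c\ge0.$$

*Then the supremum of revenue over sequential posted mechanisms with menus in the class is at least $V/(s+1)$.*

*Proof:* See Appendix D. ∎

## V. Revenue of Prices and Lotteries

### A. Arbitrary Families

**Theorem 1.** *In the model of Section II, every family $\mathfrak B$ satisfies*

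$$\gamma(\mathfrak B)\le\Gamma(\mathfrak B)\le20\,\gamma(\mathfrak B).$$

*The upper bound holds even if only sequential posted price lists are allowed. The lower bound holds even for identically distributed consumers.*

*Proof:* Take a BIC and IR mechanism with revenue $r$. By Lemma 6(a) and (1), price lists satisfy the hypothesis of Lemma 7 with $s=1$ and $V=r/(10\gamma)$. This gives the upper bound. For the lower bound, see Appendix E. ∎

**Theorem 2.** *In the model of Section II, let $\mathfrak B$ have breadth $h$. Then*

$$\Gamma_h(\mathfrak B)\le6h(h+1),\qquad\text{and}\qquad\Gamma_s(\mathfrak B)\ge\frac{h+1}{s+1}\quad\text{for all }s\ge1.$$

*The upper bound uses only uniform distributions. In particular, $\Gamma(\mathfrak B)\le12$ if $h=1$.*

*Proof:* For the upper bound, use Lemma 6(b), (1) and Lemma 7 with $s=h$ and $V=r/(6h)$. For the lower bound, see Appendix F. ∎

Thus, over any collection of families, deterministic dominant-strategy auctions guarantee a constant fraction of $\mathrm{OPT}$ exactly when $\chi$ is bounded. Posted lotteries of bounded size do so exactly when $h$ is bounded.

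### B. Particular Families

Two windows *cross* if they intersect and neither contains the other.

**Theorem 3.** *The following hold in the model of Section II.*

*(a) Nested families have $\Gamma\le12$, and laminar families have $\Gamma\le40$.*

*(b) The family of all windows has $(M+1)/2\le\Gamma\le20M$. Every family of windows has $\Gamma_2\le36$.*

*(c) If $\mathfrak B$ consists of windows and its largest pairwise crossing subfamily has $\nu$ members, then*

$$\lfloor\sqrt\nu\rfloor/4\le\Gamma\le O(\nu\log2\nu).$$

*(d) The family of all nonempty subsets has*

$$\frac{2^M-1}{M}\le\Gamma\le\frac{40\,(2^M-1)}{M+1}.$$

*Proof:* See Appendix G. ∎

**Remark 2.** Part (a) does not replace the exact solution of [1]. There, consumers cannot overstate their flexibility. Here, both the benchmark and the posted prices must withstand every misreport.

## VI. Conclusion

For independent unit-demand flexible consumers, the worst-case cost of deterministic dominant-strategy auctions is the screening number of the flexibility family, up to a factor of 20. Breadth decides whether small posted lotteries suffice. Deadlines and hierarchies can be served approximately optimally with prices, while general time windows need a coin toss between two slots.

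We have not optimized the constants or studied the complexity of computing $\gamma$ or the menus. Consumers who want several units are also left open.

## Appendix A: Proofs of Lemmas 2 and 3

*Lemma 2.* Order the $n$ sets by non-increasing size of their traces on $G$. Let $u_k$ be uniform on the $k$th trace. No trace is contained in a later set, so $u_k$ gives each later set mass at most $1-1/M$.

Form a screening sequence by passing through this list $R\ge M$ times, using the lotteries $(r/R)u_k$ in pass $r$. An entry in pass $r$ receives mass $r/R$ from its own lottery. It receives at most $(r-1)/R$ from a lottery of an earlier pass, and at most $(r/R)(1-1/M)$ from an earlier lottery of the same pass. Its margin is therefore at least $\min\{1,r/M\}/R>0$, and

$$\sum_l\delta_l\ge n(R-M+1)/R. \tag{7}$$

By (3), the entries of a separable set have distinct sets $S_l$ and form a list of the kind in the statement. So $\omega_l=1/t$ is feasible in (4). Letting $R\to\infty$ gives $\gamma\ge n/t$. The goods chosen in such a list are distinct, so $t=|G|$ is always valid. ∎

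*Lemma 3.* Given a strict sequence, let $x_l$ be uniform on the set $W_l$ of Lemma 1. All margins are then at least $1/h$. Replacing $A_l$ by $W_l$ creates no new separable sets, so $\gamma\ge\chi/h$.

If $h\ge2$, apply Lemma 2 with $G=D$ to the $h+1$ sets in the definition of breadth. Each good of $D$ is omitted by only one of them. The first set of a list can thus be followed by at most one more, and we may take $t=2$. Hence $\gamma\ge(h+1)/2$, which also holds for $h=1$. Multiplying the two lower bounds gives $\gamma^2\ge\chi/2$.

For the upper bound, take a screening sequence. Put $a_l=x_l(S_l)$ and $b_l=\max_{k<l}x_k(S_l)$. For $z\in[0,1)$, let $J_z=\{l:b_l\le z<a_l\}$. If $k<l$ both lie in $J_z$, then

$$x_k(S_l)\le z<x_k(\mathcal M),$$

so $\operatorname{supp}x_k\not\subseteq S_l$. The entries in $J_z$ therefore form a strict sequence. They can each be covered once by separable sets of total weight at most $\chi$.

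There are finitely many distinct sets $J_z$, and $l$ belongs to $J_z$ for a set of $z$ of length $\delta_l$. Integrating the covers over $z$ gives $\mathrm{cov}(\delta)\le\chi$. Finally, covering by singletons gives $\chi\le|\mathfrak B|$. ∎

## Appendix B: Proofs of Lemmas 4 and 5

*Lemma 4.* Write $Q=Q^\tau$ and $T=T^\tau$. The claim is trivial if $T\le0$. Otherwise $\theta>0$ by (2). Put

$$b=Q(S)-\frac T\theta\ge0,\qquad b'=Q(S\cap C(\theta))-\frac{T}{2\theta}\le1.$$

If $z<b'$, then $U(\theta,S)>z$, so $p(z,S)\le\theta$.

If $z\ge b$, then for every $0<y\le\theta/2$ and every $\tau'$, (2) gives

$$Q^{\tau'}(S\cap C(y))-\frac{(T^{\tau'})^+}{2y}\le Q^{\tau'}(S)-\frac{T^{\tau'}}{\theta}\le b\le z.$$

Hence $p(z,S)\ge\theta/2$.

Each $z\in Z\cap[b,b')$ thus contributes at least $\theta/2$ to the sum in (5). There are at least $R(b'-b)-1$ such points. Since $Q$ is supported in $\mathcal M^+$, where goods outside $C(\theta)$ cost more than $\kappa\theta$,

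$$b'-b=\frac{T}{2\theta}-Q(S\setminus C(\theta))\ge\frac{T}{2\theta}-\frac{c\cdot Q}{\kappa\theta}.$$

This proves (5). ∎

*Lemma 5.* Choose $y>p_k$ so close to $p_k$ that $C(y)=C(p_k)$ and $y$ is below every listed threshold exceeding $p_k$. Then $U(y,S_k)>z_k$, so some $\tau$ satisfies

$$Q^\tau(A_k)-\frac{(T^\tau)^+}{2y}>z_k\ge0. \tag{8}$$

In particular, $0<Q^\tau(A_k)\le1$. Let $v_k$ be $Q^\tau$ restricted to $A_k$ and normalized. Now take $l>k$ with $z_l\le z_k$.

Suppose $p_l=p_k$. The ordering forces $z_l=z_k$, $A_l\ne A_k$ and $|A_l|\le|A_k|$. Hence $A_k\not\subseteq A_l=S_l\cap C(p_k)$, so $A_k\not\subseteq S_l$. The bound on $v_k(S_l)$ is trivial here.

Suppose $p_l>p_k$. Then $y<p_l$, so $U(y,S_l)\le z_l$. Since $A_k\subseteq C(y)$,

$$Q^\tau(A_k\cap S_l)-\frac{(T^\tau)^+}{2y}\le z_l.$$

Subtracting this from (8) gives

$$v_k(A_k\setminus S_l)\ge Q^\tau(A_k\setminus S_l)>z_k-z_l\ge0,$$

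which proves both claims. ∎

## Appendix C: Proof of Lemma 6

*(a)* Take $\kappa=1/5$ and $\varepsilon=M/R$. Let $u_l$ be uniform on $A_l$, and define

$$x_l=\frac{(1+z_l)v_l+\varepsilon u_l}{2+\varepsilon}.$$

This is a lottery with support $A_l$, and $(2+\varepsilon)x_l(S_l)=1+z_l+\varepsilon$. We claim that for $k<l$,

$$(2+\varepsilon)\,x_k(S_l)\le1+z_l+\varepsilon-1/R. \tag{9}$$

If $z_k<z_l$, the left side is at most $1+z_k+\varepsilon$, and $z_k\le z_l-1/R$. If $z_k\ge z_l$, Lemma 5 bounds the left side by

$$(1+z_k)\big(1-(z_k-z_l)\big)+\varepsilon(1-1/M)\le1+z_l+\varepsilon-1/R.$$

This proves (9). So $(S_l,x_l)$ is a screening sequence whose margins are all at least $1/(2R+M)$.

Take a cover of these margins with total weight at most $\gamma$. Draw the separable set $I$ with probability $\lambda_I/\gamma$, and take $I=\emptyset$ with the remaining probability. Then

$$\Pr(l\in I)\ge\frac{1}{\gamma(2R+M)}\quad\text{for every }l.$$

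For each $l\in I$, offer the good $j_l$ of (3) at price $p_l$. Since $G_l\subseteq C(p_l)$, we have $j_l\in A_l$. Every sale therefore yields a profit of at least $4/5$ of its price.

Consider a type $\tau=(\theta,S)$ such that $S$ generates an entry $l\in I$. Then $j_l\in S$. By (3) and (6), $j_k\notin S$ for every earlier $k\in I$. It follows that $S$ generates at most one entry of $I$. It also follows that the consumer pays at least $p_l$ if $p_l\le\theta$, since all cheaper offered goods are worthless to it.

The entries generated by $S$ correspond to the values of $z$ with $p(z,S)<\infty$. Summing over these disjoint events and applying Lemma 4, the expected profit from type $\tau$ is at least

$$\frac45\cdot\frac{R}{\gamma(2R+M)}\Big(\frac{T^\tau}{4}-\frac52\,c\cdot Q^\tau-\frac{\theta}{2R}\Big).$$

Average over $\tau$, choose the best realization of $I$, and let $R\to\infty$. The supremum of expected profit is at least

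$$\frac{\mathbb E[T^\tau]}{10\gamma}-\frac{c\cdot\mathbb E[Q^\tau]}{\gamma}.$$

Part (a) follows because $\gamma\ge1$.

*(b)* Take $\kappa=1/(3h)$ and draw $z$ uniformly from $Z$. By Lemma 5, the entries with $z_l=z$ form a strict sequence. Apply Lemma 1 to it. For each of these entries, offer the uniform distribution on $W_l$ at price $p_l/h$. Its cost is at most $p_l/(3h)$, so every sale yields a profit of at least $2/3$ of its price.

Suppose $S$ generates one of these entries, $l$, and $\theta\ge p_l$. Option $l$ gives utility

$$\theta-p_l/h\ge\theta(1-1/h)\ge0.$$

By Lemma 1 and (6), no earlier $W_k$ is contained in $S$. An earlier option thus gives utility at most $\theta(1-1/h)$. Every cheaper option is earlier, so the tie-breaking rule makes the consumer pay at least $p_l/h$.

By Lemma 4, the expected profit from type $\tau$ is at least

$$\frac{2}{3h}\Big(\frac{T^\tau}{4}-\frac{3h}{2}\,c\cdot Q^\tau-\frac{\theta}{2R}\Big).$$

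Average over $\tau$, choose the best $z$, and let $R\to\infty$. ∎

## Appendix D: Proof of Lemma 7

Vectors in this proof are indexed by $\mathcal M^+$. First ignore supply, and give each consumer a menu drawn from a finitely supported distribution on the class. Let $\mathcal K$ be the set of attainable pairs $(r,q)$ of expected total revenue and expected total demand.

The set $\mathcal K$ is convex and bounded. It contains $(0,0)$, which satisfies $q\le m$ strictly. By Lagrangian duality under Slater's condition, some $c\ge0$ satisfies

$$\sup\{r:(r,q)\in\mathcal K,\ q\le m\}=\sum_i\Pi_i(c)+c\cdot m\ge V.$$

Fix $\eta>0$, and fix menu distributions with $q\le m$ and $r\ge V-\eta$.

Let $o$ range over the finitely many triples of a consumer, one of its menus and an option in that menu. Write $x_o$ and $p_o$ for the lottery and price. Let $w_o$ be the probability that this menu is drawn and the consumer picks this option from the full menu. Then

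$$\sum_ow_op_o=r,\qquad\sum_ow_ox_o\le m.$$

For $d\ge0$, put $g_o=(p_o-d\cdot x_o)^+$. By Brouwer's theorem on the box $[0,r]^{\mathcal M^+}$, we can choose $d$ so that

$$d_j=\frac1{m_j}\sum_{o:\ j\in\operatorname{supp}x_o}w_og_o\quad\text{for all }j. \tag{10}$$

Draw the menus independently, delete the options with $p_o<d\cdot x_o$, and run the sequential posted mechanism. Let $e_j$ be the probability that good $j$ is sold out at the end.

A consumer who picks an option from the full menu still picks it when other options are removed. The stock that a consumer finds is independent of its type and menu. Hence a retained option $o$ is bought with probability at least $w_o\big(1-\sum_{j\in\operatorname{supp}x_o}e_j\big)$.

Split each payment as $d\cdot x_o+g_o$. At least $m_je_j$ units of good $j$ are sold in expectation, and deleted options have $g_o=0$. So the expected revenue is at least

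$$\sum_jd_jm_je_j+\sum_ow_og_o\Big(1-\sum_{j\in\operatorname{supp}x_o}e_j\Big)=\sum_ow_og_o=:P,$$

where the equality uses (10).

Summing (10) with weights $m_j$ gives $d\cdot m\le sP$. Also,

$$P\ge\sum_ow_o(p_o-d\cdot x_o)\ge r-d\cdot m.$$

Thus $P\ge r/(s+1)$. Some realization of the menus earns at least this much. Let $\eta\to0$. ∎

## Appendix E: Proof of the Lower Bound in Theorem 1

Take a screening sequence and an optimal $\omega$ in (4) for $d=\delta$. Delete the entries with $\omega_l\delta_l=0$. This cannot reduce the remaining margins, and $\omega$ stays feasible. We may therefore assume that $0<\omega_l\le1$ and $\delta_l>0$ for all $l$. It suffices to show that $\Gamma\ge\sum_l\omega_l\delta_l$.

*The market.* Fix $K\ge2$ with $K\delta_l>1$ for all $l$. Each of $N$ consumers has type $(K^l,S_l)$ with probability $\omega_lK^{-l}$, and valuation zero otherwise. For $j\in G_L$, let $\ell(j)$ be the first index with $j\in G_{\ell(j)}$, and set

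$$m_j=\lfloor3NK^{-\ell(j)}\rfloor .$$

All other goods have zero supply.

*A randomized mechanism.* Offer each lottery $x_l$ at price $\delta_lK^l$. Type $l$ gets utility $K^l\max_{k<l}x_k(S_l)\ge0$ from option $l$. Earlier options give it strictly less, and later options cost more than $K^l$. So type $l$ buys option $l$. A consumer facing this menu pays $\sum_l\omega_l\delta_l$ in expectation.

Offer the menu to the consumers in turn, and stop when some good of $G_L$ is sold out. This mechanism is BIC and IR. A consumer facing the menu takes good $j$ with probability at most

$$\sum_{l\ge\ell(j)}K^{-l}\le2K^{-\ell(j)}.$$

By the law of large numbers, the probability of stopping early tends to zero as $N\to\infty$. Whether a consumer is reached is independent of its type. Therefore

$$\mathrm{OPT}\ge(1-o(1))\,N\sum_l\omega_l\delta_l. \tag{11}$$

*Deterministic mechanisms.* Take a mechanism from the definition of $\mathrm{DET}$. Fix a consumer and the reports of the others. Let $t_l$ be the payment of type $l$, and let

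$$J=\{l:t_l>K^{l-1}\}.$$

For $l\in J$, individual rationality implies that type $l$ receives some $j_l\in S_l$ and that $t_l\le K^l$. If $k<l$ both lie in $J$, then $t_k<t_l$. Hence $j_k\notin S_l$, since otherwise type $l$ would gain by reporting type $k$. Thus $I=\{l\in J:j_l\in G_l\}$ is separable.

We bound the payments in three groups.

1. Types in $I$ contribute at most $\sum_{l\in I}\omega_l\le1$ to this consumer's expected payment.
2. Types outside $J$ contribute at most $L/K$. A consumer with valuation zero pays at most zero.
3. A type $l\in J\setminus I$ buys a good $j$ with $\ell(j)>l$ and pays at most $K^{\ell(j)-1}$. At any type profile, such payments, summed over all consumers, total at most $\sum_jm_jK^{\ell(j)-1}\le3NM/K$.

Consequently,

$$\mathrm{DET}\le N\Big(1+\frac{L+3M}{K}\Big).$$

Compare this with (11), let $N\to\infty$, and then let $K\to\infty$. ∎

## Appendix F: Proof of the Lower Bound in Theorem 2

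The claim is trivial for $h=1$. Otherwise, take $D$ and the $h+1$ sets from the definition of breadth. Form the screening sequence in the proof of Lemma 2, with $G=D$ and $R$ passes.

Let there be one unit of each good in $D$, no other supply, and one consumer. Its type is $(K^l,S_l)$ with probability $K^{-l}$, and its valuation is zero otherwise. For large $K$, the menu of Appendix E and (7) give

$$\mathrm{OPT}\ge(h+1)(R-M+1)/R.$$

Now take any menu whose lotteries involve at most $s$ goods. Let type $l$ choose the lottery $\hat x_l$, which is zero if it buys nothing. Put $a_l=\hat x_l(S_l)$ and $b_l=\max_{k<l}\hat x_k(S_l)$.

Earlier types pay at most $K^{l-1}$, and type $l$ could copy their choices. So type $l$ pays at most $K^l(a_l-b_l)+K^{l-1}$. The revenue is therefore at most

$$\frac LK+\sum_l(a_l-b_l)^+=\frac LK+\int_0^1|J_z|\,dz,\qquad J_z=\{l:b_l\le z<a_l\}.$$

We claim that $|J_z|\le s+1$. Indices in $J_z$ have distinct sets, because $k<l$ and $S_k=S_l$ imply $b_l\ge a_k$. If $J_z\ne\emptyset$, let $k$ be its first index. Every other $l\in J_z$ satisfies

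$$\hat x_k(S_l)\le z<\hat x_k(D),$$

so $S_l$ omits a good in the support of $\hat x_k$. There are at most $s$ such goods, and each is omitted by only one of the $h+1$ sets. This proves the claim.

The revenue is thus at most $s+1+L/K$. Let $K\to\infty$ and then $R\to\infty$. ∎

## Appendix G: Proof of Theorem 3

Suppose subfamilies $\mathfrak B_a\subseteq\mathfrak B$ have weights $\lambda_a\ge0$, and each member of $\mathfrak B$ lies in subfamilies of total weight at least one. Then

$$\chi(\mathfrak B)\le\sum_a\lambda_a\,\chi(\mathfrak B_a). \tag{12}$$

Indeed, restrict a strict sequence to each $\mathfrak B_a$ and add the resulting covers with weights $\lambda_a$. Also, Lemma 1 shows that $\chi=1$ for a family of breadth one. We use these facts together with $\gamma\le\Gamma\le20\chi$.

*(a)* Nested families have breadth one, so Theorem 2 applies.

For a laminar family we show that $\chi\le2$. In a strict sequence no later set contains $S_l$. So each later set is either inside $S_l$ or disjoint from it.

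We choose goods $j_l\in A_l$ in order, maintaining the following property: each set $S_k$ contains $j_a$ for at most one already treated index $a<k$. Consider step $l$.

- If $S_l$ contains no earlier chosen good, take any $j_l\in A_l$.
- If $S_l$ contains $j_a$, the later sets containing $j_a$ form a chain. By strictness, we can choose $j_l\in A_l$ outside all of them.

A later set containing $j_l$ lies inside $S_l$. In either case it contains no earlier chosen good, so the property is preserved.

Now color the indices in order with two colors. Give $l$ the color opposite to that of the unique $a<l$ with $j_a\in S_l$, if there is one. Both color classes are separable, so $\chi\le2$.

*(b)* Lemma 2 with $n=M(M+1)/2$ and $t=M$ gives the lower bound. Windows with a common first slot are nested, so (12) gives $\chi\le M$. Since $h\le2$ for any family of windows, Theorem 2 gives $\Gamma_2\le36$.

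*(c)* Let $r=\lfloor\sqrt\nu\rfloor$. Take $r^2$ pairwise crossing windows and number them from left to right. Of any three, the middle one lies in the union of the other two.

Split them into $r$ consecutive blocks of size $r$ and reverse each block. The resulting order has no monotone subsequence longer than $r$. With $A_l=S_l$, it is a strict sequence.

In a separable set, each window must have all later windows on the same side of it. The set thus splits into an increasing and a decreasing subsequence, and has at most $2r$ entries. By (4), $\chi\ge r/2$. Lemma 3 then gives $\gamma\ge r/4$.

For the upper bound, join two windows when they cross. This is an interval overlap graph, equivalently a circle graph, with clique number $\nu$. Davies [16] proved that every circle graph with clique number $\nu$ has chromatic number $O(\nu\log2\nu)$. Each color class is laminar, so part (a) and (12) give $\chi=O(\nu\log2\nu)$.

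*(d)* Lemma 2 with $n=2^M-1$ and $t=M$ gives the lower bound.

For $A\subsetneq\mathcal M$, let $\mathfrak B_A=\{A\cup\{j\}:j\notin A\}$. This family has breadth one, since no member omits a good of $A$ and no member contains two goods outside $A$. Give it weight $1/(|A|+1)$.

A nonempty set $S$ lies in $|S|$ of these families, each of weight $1/|S|$. By (12),

$$\chi\le\sum_{a=0}^{M-1}\frac{1}{a+1}\binom Ma=\frac{2(2^M-1)}{M+1}.\qquad∎$$

## References

[1] S. Navabi and A. Nayyar, "Optimal auction design for flexible consumers," arXiv preprint, July 2016.

[2] A. Fiat, K. Goldner, A. R. Karlin, and E. Koutsoupias, "The FedEx problem," in *Proc. ACM EC*, 2016.

[3] R. R. Saxena, A. Schvartzman, and S. M. Weinberg, "The menu complexity of 'one-and-a-half-dimensional' mechanism design," in *Proc. SODA*, 2018. arXiv:1711.02165.

[4] S. M. Weinberg and Z. Zhou, "Optimal multi-dimensional mechanisms are not locally-implementable," arXiv:2011.09688.

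[5] R. B. Myerson, "Optimal auction design," *Mathematics of Operations Research*, vol. 6, no. 1, pp. 58–73, 1981.

[6] N. R. Devanur, K. Goldner, R. R. Saxena, A. Schvartzman, and S. M. Weinberg, "Optimal mechanism design for single-minded agents," in *Proc. ACM EC*, 2020. arXiv:2002.06329.

[7] P. Briest, S. Chawla, R. Kleinberg, and S. M. Weinberg, "Pricing randomized allocations," in *Proc. SODA*, 2010. Theorem numbers refer to arXiv:0904.2400.

[8] S. Hart and N. Nisan, "Selling multiple correlated goods: Revenue maximization and menu-size complexity," *Journal of Economic Theory*, vol. 183, 2019.

[9] A. Psomas, A. Schvartzman, and S. M. Weinberg, "On infinite separations between simple and optimal mechanisms," in *Proc. NeurIPS*, 2022.

[10] S. Chawla, J. D. Hartline, D. L. Malec, and B. Sivan, "Multi-parameter mechanism design and sequential posted pricing," in *Proc. STOC*, 2010.

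[11] S. Chawla, D. Malec, and B. Sivan, "The power of randomness in Bayesian optimal mechanism design," arXiv:1002.3893.

[12] S. Chawla, R. Rezvan, Y. Teng, and C. Tzamos, "Pricing ordered items," in *Proc. STOC*, 2022. arXiv:2106.04704.

[13] S. Chawla, R. Rezvan, Y. Teng, and C. Tzamos, "Buy-many mechanisms for many unit-demand buyers," arXiv:2204.01962.

[14] S. Alaei, "Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers," *SIAM Journal on Computing*, vol. 43, no. 2, pp. 930–972, 2014.

[15] J. Correa, A. Cristi, A. Fielbaum, T. Pollner, and S. M. Weinberg, "Optimal item pricing in online combinatorial auctions," in *Proc. IPCO*, 2022.

[16] J. Davies, "Improved bounds for colouring circle graphs," *Proceedings of the American Mathematical Society*, vol. 150, 2022.
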